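\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{fullpage}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\opt}{\mathrm{opt}}

\title{Swap heuristics for approximating maximum\\
series-parallel and outerplanar subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph is {\em series-parallel} if it has no $K_4$ minor.
For finding a series-parallel subgraph with as many edges as possible,
the best known approximation ratio is $7/12$. With nonnegative edge weights,
it is the $1/2$ given by a maximum spanning tree.
For finding an outerplanar subgraph of maximum weight, it is $2/3$,
and comes from an independent set in a $2$-polymatroid.

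Here we improve all three ratios by deterministic swap heuristics that run in
polynomial time for every fixed $\eps>0$.
For series-parallel subgraphs we obtain $33/56-\eps$ with weights and
$8/13-\eps$ without weights.
For outerplanar subgraphs with weights we obtain $\ln 2-\eps$.
The analysis applies the Greene--Magnanti exchange theorem to a potential
that divides the weight of each edge by its stretch in a spanning tree.
\end{abstract}

\noindent\textbf{Keywords:} Approximation Algorithm; Local Search; Basis Exchange;
Series-Parallel Graph; Outerplanar Graph.

\section{Introduction}
\label{sec:intro}

A graph is {\em series-parallel} if it has no $K_4$ minor or, equivalently,
if its treewidth is at most two.
It is {\em outerplanar} if it has a plane drawing with every vertex on the outer face.
Outerplanar graphs are series-parallel.
Given a simple graph $G=(V,E)$ with $n$ vertices and nonnegative rational
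edge weights $w$, {\sc Maximum Weight Series-Parallel Subgraph} (or MWSP) asks for a
series-parallel subgraph of largest total weight.
We write MSP for the case of unit weights.
{\sc Maximum Weight Outerplanar Subgraph} (or MWOP) is defined in the same way.
These problems are NP-hard, and a maximum spanning forest gives ratio $1/2$
for each of them.

Better solutions have been built by gluing simple blocks at cut vertices.
Give every candidate block its rank in the graphic matroid.
The families of blocks that can be glued without closing a new cycle
are then the independent sets (or matchings) of a polymatroid.
Triangles give a linearly represented $2$-polymatroid,
for which exact algorithms exist.
In this way C\u{a}linescu, Fernandes, Finkler, and Karloff \cite{CFFK98}
obtained ratio $2/3$ for unweighted outerplanar subgraphs,
which C\u{a}linescu, Kaul, and Kudarzi \cite{CKK24} raised to $7/10$.
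For MWOP, C\u{a}linescu, Fernandes, Karloff, and Zelikovsky \cite{CFKZ03}
obtained $7/12$ from triangles. Their approach gives $2/3$ when combined with
the weighted linear matroid parity algorithm of Iwata and Kobayashi \cite{IK22}.

Series-parallel subgraphs present an additional difficulty.
The graph $K_{2,m}$ is series-parallel, and a subgraph of it with blocks of
bounded size keeps only about half of the edges.
C\u{a}linescu, Fernandes, Kaul, and Zelikovsky \cite{CFKZ12} therefore used
{\em spruces}, which are blocks made of two vertices and any number of their
common neighbors, and obtained ratio $7/12$ for MSP by local search.
We know of no later improvement, and of no ratio above $1/2$ for MWSP.

Blocks with up to $k+1$ vertices lead to a $k$-polymatroid.
Lee, Sviridenko, and Vondr\'{a}k \cite{LSV13} approximate a largest independent set
in a $k$-polymatroid within $2/k-\eps$.
C\u{a}linescu and Calinescu \cite{CC26} show that two-for-one swaps give $2/(k+1)$,
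by a short argument from the exchange theorem of Greene and Magnanti \cite{GM75}.
They suggest that the case $k=3$ may be useful for subgraph problems
that are now treated with $k=2$.
Large values of $k$ are of little use as a black box, since
Hajiaghayi and Mittal \cite{HM26} show that the best possible ratio is
$(4+o(1))/k$ unless $NP\subseteq BPP$.

In this paper we use the same exchange theorem in a way that loses nothing
as the blocks grow. We obtain the following.

\begin{theorem}
\label{t_main}
For every $0<\eps<1/2$ there are deterministic algorithms with these
approximation ratios.
\begin{enumerate}
\item[(a)] $33/56-\eps$ for MWSP, in time polynomial in the input size and $1/\eps$.
\item[(b)] $8/13-\eps$ for MSP, in time $n^{O(1/\eps)}$.
\item[(c)] $\ln 2-\eps$ for MWOP, in polynomial time for fixed $\eps$.
The same ratio holds for MWSP on graphs of maximum degree at most $\Delta$,
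in polynomial time for fixed $\eps$ and $\Delta$.
\end{enumerate}
\end{theorem}

The three constants are about $0.589$, $0.615$, and $0.693$.
In particular, part (a) improves on $7/12\approx 0.583$ even though it allows weights.

Our solution is a spanning tree together with some chords.
A swap removes tree edges, and with them only the chords whose tree paths are broken,
so a block may survive in part.
We measure progress by dividing the weight of each edge by the length of its tree path.
The Greene--Magnanti theorem provides swaps that together remove each tree edge once,
and the total damage they do to this measure is at most the weight of the solution.
This yields part (c).
Parts (a) and (b) need swaps of unbounded size.
We find those by a second local search of the same kind,
in which one tree edge is held fixed.

Guiding a local search by a function other than the objective is the
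non-oblivious method; see \cite{KMSV98,FW14,GLL23}.
Tying an object to a set of edges in a witness tree is due to
Byrka, Grandoni, Rothvo{\ss}, and Sanit\`{a} \cite{BGRS13}, and
Traub and Zenklusen \cite{TZ22} combined witness sets with non-oblivious search.
Dividing a value by the number of elements it depends on gives
the potential of Hart and Mas-Colell \cite{HMC89}.
We also use the spruces of \cite{CFKZ12}, the shifting argument of Baker \cite{Baker94},
and a random spanning tree of the kind used for outerplanar metrics in \cite{GNRS04}.

\section{Preliminaries}
\label{sec:prelim}

Let $\cC$ be either the class of outerplanar graphs or the class of
series-parallel graphs, and let $\opt$ be the largest weight of a subgraph of $G$ in $\cC$.
Both classes are closed under subgraphs, disjoint unions, and gluing two graphs
at one vertex. Series-parallel graphs are also closed under gluing along one edge.
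We assume $n\geq 3$ and make $G$ complete by adding edges of weight $0$,
which are discarded from the output.
Subgraphs are identified with their edge sets.
Whenever we assert something about $A\sqcup B$, we also assert that $A$ and $B$
are disjoint.

The spanning trees are the bases of the graphic matroid.
If an edge $a$ is contracted, the bases become the sets $B$ for which
$\{a\}\sqcup B$ is a spanning tree.
We rely on the following exchange theorem, in the form quoted in \cite{CC26}.

\begin{theorem}[Theorem 3.3 of \cite{GM75}]
\label{t_gm}
If $A$ and $B$ are bases of a matroid and $X_1,\ldots,X_q$ is a partition of $A$,
then $B$ has a partition $Y_1,\ldots,Y_q$ for which every
$(A\setminus X_i)\cup Y_i$ is a basis.
\end{theorem}

We need to prescribe the sets that enter, rather than the sets that leave.
This version is also known (see \cite{Lason15}), and follows by duality.

\begin{lemma}
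\label{l_exchange}
If $A$ and $B$ are bases of a matroid and $X_1,\ldots,X_q$ is a partition of $A$,
then $B$ has a partition $Y_1,\ldots,Y_q$ for which every
$(B\setminus Y_i)\sqcup X_i$ is a basis.
\end{lemma}

\begin{proof}
Replace $A$ by a set of new parallel copies of its elements,
and restrict the matroid to $A\sqcup B$.
Now $A$ and $B$ are complementary bases, so both are bases of the dual matroid.
Apply Theorem~\ref{t_gm} in the dual.
The complement of $(A\setminus X_i)\cup Y_i$ is $(B\setminus Y_i)\cup X_i$,
which is therefore a basis.
A basis contains no two parallel elements, so the union remains disjoint
when the copies are replaced by the originals.
\end{proof}

A {\em $2$-tree} on $V$ is constructed from one edge, the {\em root edge},
by adding the other vertices one at a time.
A new vertex $v$ is joined to both ends of an existing edge $b(v)$, its {\em base}.
We say that $v$ {\em owns} the two new edges, and that one fixed end $\rho$
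of the root edge owns the root edge.
The {\em parent} $p(v)$ is the owner of $b(v)$.
Thus the $n-1$ owners form a tree rooted at $\rho$.
The words child, descendant, and depth refer to this tree.

Every $2$-tree is series-parallel, and every series-parallel graph on $V$ is
contained in a $2$-tree on $V$ \cite{WC83}.
Every outerplanar graph on $V$ is contained in a triangulated polygon on $V$.
With a boundary edge as its root edge, this is an outerplanar $2$-tree
in which each edge is the base of at most one vertex.
So we may fix a $2$-tree $H\in\cC$ with $w(H)=\opt$.

The analysis uses a random spanning tree of $H$.
Let $e(\rho)$ be the root edge.
For every other owner $v$, an independent fair coin picks one of its two edges as $e(v)$;
call the other one $f(v)$.
The edges $e(v)$ form a spanning tree $T^*$.
For $g\in H$, let $P^*(g)$ be the path in $T^*$ between the ends of $g$.
By construction, $P^*(f(v))=\{e(v)\}\sqcup P^*(b(v))$.
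Let $u_1$ be the owner of $g$, and let $u_2,u_3,\ldots$ be its successive ancestors.
Repeated use of the last identity shows that
\begin{equation}
\label{e_path}
P^*(g)=\{e(u_1),\ldots,e(u_J)\},
\end{equation}
where $J$ is the position of the first edge of $T^*$ in the sequence
$g,b(u_1),b(u_2),\ldots$.
The $i$-th edge of this sequence is owned by $u_i$.
Hence, if none of $u_1,\ldots,u_k$ is $\rho$,
\begin{equation}
\label{e_geom}
\Pr[J=j]=2^{-j}\quad(1\leq j\leq k),\qquad \Pr[J>k]=2^{-k},
\end{equation}
and these events depend only on the coins of $u_1,\ldots,u_k$.

Let $W$ be the weight of a maximum spanning tree of $G$.
Each edge of $H$ lies in $T^*$ with probability at least $1/2$, and so
$W\leq\opt\leq 2W$.
We assume $W>0$ and set $\eta=\eps W/(2n^2)$.

\section{The analysis of the swap heuristic}
\label{sec:swap}

A {\em frame} is a pair $\Gamma=(X,F)$ of disjoint edge sets such that $X$ is a forest,
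the two ends of each edge of $F$ are connected in $X$, and $X\cup F\in\cC$.
The edges of $F$ are the {\em chords}.
For $g\in X\cup F$, let $P(g)$ be the path in $X$ between the ends of $g$,
and let $d(g)=|P(g)|$ be the {\em stretch} of $g$.
An edge of $X$ is its own path.
Define the {\em potential} of $\Gamma$ and the {\em price} of an edge $e\in X$ by
\[
\Phi(\Gamma)=\sum_{g\in X\cup F}\frac{w(g)}{d(g)},
\qquad\qquad
c(e)=\sum_{g\,:\,e\in P(g)}\frac{w(g)}{d(g)}.
\]
Write $w(\Gamma)=w(X\cup F)$.
Each $g$ contributes to exactly $d(g)$ prices, and therefore
\begin{equation}
\label{e_total}
c(X)=w(\Gamma).
\end{equation}
For $Y\subseteq X$, let $\Gamma-Y$ be the frame obtained by deleting every edge $g$
whose path meets $Y$. The term of each deleted edge occurs in $c(Y)$ at least once, so
\begin{equation}
\label{e_delete}
\Phi(\Gamma-Y)\geq\Phi(\Gamma)-c(Y).
\end{equation}

\begin{lemma}
\label{l_glue}
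Let $\Gamma_1=(X_1,F_1)$ and $\Gamma_2=(X_2,F_2)$ be frames such that
$X_1\cup X_2$ is a forest. Assume that $X_1\cap X_2=\emptyset$, or that
$\cC$ is the series-parallel class and $X_1\cap X_2$ is a single edge $a$.
Then $\Gamma_1\cup\Gamma_2=(X_1\cup X_2,F_1\cup F_2)$ is a frame in which
every edge keeps its path, and the two frames share no edge outside $X_1\cap X_2$.
\end{lemma}

\begin{proof}
Paths in a forest are unique, so they do not change.
An edge $g$ that occurs in both frames has $P(g)\subseteq X_1\cap X_2$.
This is impossible in the first case, and forces $g=a$ in the second.

It remains to show that the union is in $\cC$.
Consider the nontrivial components of $X_1$ and those of $X_2$, each with its chords.
In the second case, the two components containing $a$ intersect in a subtree
whose only edge is $a$. We glue them along $a$, which gives a series-parallel graph.
In both cases we now have edge-disjoint subtrees of a forest,
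each of which forms a graph of $\cC$ with its chords.
Root the forest, and list the subtrees by nondecreasing depth of their top vertices.
A subtree can meet the earlier ones only in its top vertex.
So the union is obtained by disjoint unions and by gluing at single vertices.
\end{proof}

The current solution of the heuristic is a frame $S$ whose forest $T$ is a spanning tree.
From now on $c$ denotes the prices in $S$.
A {\em swap} is a pair $(\Gamma,Y)$, where $\Gamma=(X,F)$ is a frame, $Y\subseteq T$,
and $(T\setminus Y)\sqcup X$ is a spanning tree.
Applying it replaces $S$ by $(S-Y)\cup\Gamma$.
By Lemma~\ref{l_glue} and \eqref{e_delete}, this is again a solution,
and the potential grows by at least
\[
\Phi(\Gamma)-c(Y),
\]
which we call the {\em profit} of the swap.

The heuristic has an integer parameter $t\geq1$, and starts from a maximum
spanning tree with no chords. In each round it examines
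\begin{itemize}
\item all {\em small} swaps, which are those with $|X|\leq t$;
\item in the series-parallel case, for each edge $a$, the swap returned by the
anchored search of Section~\ref{sec:anchor}.
\end{itemize}
If one of them has profit greater than $\eta$, it is applied. Otherwise we output $S$.

A graph of $\cC$ on at most $2t$ vertices has fewer than $4t$ edges,
so there are $n^{O(t)}$ small swaps.
As $0\leq\Phi(S)\leq 2W$, there are $O(n^2/\eps)$ rounds.
All the numbers we compute are sums of weights divided by integers that are at most $n^2$,
and have polynomial length.

Let $S$ now be the output.
We say that a forest $X$ {\em has score $\sigma$} if
\[
\sigma\leq c(Y)+n\eta
\quad\mbox{for every $Y\subseteq T$ such that $(T\setminus Y)\sqcup X$ is a spanning tree.}
\]
By the stopping rule, if $\Gamma=(X,F)$ is a frame with $|X|\leq t$,
then $X$ has score $\Phi(\Gamma)$.

\begin{lemma}
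\label{l_scores}
If a spanning tree is partitioned into nonempty forests $X_1,\ldots,X_q$ that have
scores $\sigma_1,\ldots,\sigma_q$, then
$w(S)\geq\sum_i\sigma_i-(\eps/2)\,\opt$.
\end{lemma}

\begin{proof}
Lemma~\ref{l_exchange} gives a partition $Y_1,\ldots,Y_q$ of $T$
with $\sigma_i\leq c(Y_i)+n\eta$ for all $i$.
Add these inequalities. We have $c(T)=w(S)$ by \eqref{e_total},
and $qn\eta\leq n^2\eta\leq(\eps/2)\,\opt$.
\end{proof}

Each part of Theorem~\ref{t_main} comes from a random partition of $T^*$.
The sum of the scores will be a nonnegative linear combination of the weights
$w(g)$, $g\in H$, and we bound the expected coefficient of each weight.
Since Lemma~\ref{l_scores} holds for every outcome, it holds for the expectation.
The algorithm itself makes no random choices.

\begin{proof}[Proof of Theorem~\ref{t_main}(c)]
We first show that $H$ can be chosen with each edge the base of at most $r$ vertices,
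where $r=1$ for MWOP and $r=\Delta$ for MWSP.
The outerplanar case was noted in Section~\ref{sec:prelim}.
For MWSP, let $H_0$ be an optimum subgraph of the original input graph,
and choose a $2$-tree $H\supseteq H_0$, with its construction,
so that the sum of the depths is largest.
Suppose that $xy$ is the base of more than $\Delta$ vertices.
Their sets of descendants (each vertex counted as its own descendant) are disjoint.
Hence one of these vertices, $v$, has a set of descendants $D$ that contains no
$H_0$-neighbor of $y$. Let $v'$ be another vertex with base $xy$.
The edges owned by vertices of $D$ have their ends in $D\cup\{x,y\}$.
Replace $y$ by $v'$ in these edges, and add the vertices of $D$ last.
The new $2$-tree contains $H_0$, and $v$ has base $xv'$ in it.
The depths in $D$ grow by one and the others are unchanged, a contradiction.

Let $L=\lceil 2/\eps\rceil$ and $t=(2r)^L$.
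Pick $s\in\{0,\ldots,L-1\}$ uniformly and independently of the coins.
Cut $v$ from its parent whenever the depth of $v$ is congruent to $s$ modulo $L$.
A resulting part $C$ has at most $L$ levels, and a vertex has at most $2r$ children,
so $|C|\leq t$.
Let $X_C=\{e(v):v\in C\}$, and let $\Gamma_C$ have forest $X_C$ and, as chords,
the edges $f(v)$ with $P^*(f(v))\subseteq X_C$.
This is a frame because it is a subgraph of $H$.
The sets $X_C$ partition $T^*$ and have scores $\Phi(\Gamma_C)$.

Fix $g\in H$ and condition on the coins.
By \eqref{e_path}, the coefficient of $w(g)$ is $1/J$ unless one of
$u_1,\ldots,u_{J-1}$ is cut from its parent.
That has probability at most $(J-1)/L$,
so the conditional expectation of the coefficient is at least $1/J-1/L$.
By \eqref{e_geom}, and since the root edge is always in $T^*$,
we have $\Pr[J>k]\leq 2^{-k}$ for every $k$. Therefore
\[
\mathbb{E}[1/J]\ \geq\ \sum_{j\geq1}\frac{2^{-j}}{j}\ =\ \ln 2 .
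\]
Every expected coefficient is at least $\ln2-\eps/2$,
and Lemma~\ref{l_scores} gives $w(S)\geq(\ln2-\eps)\,\opt$.
Only small swaps were used in this argument.
\end{proof}

\section{The analysis of the anchored search}
\label{sec:anchor}

In this section $\cC$ is the series-parallel class.
An edge of $H$ may now be the base of many vertices.
It can belong to only one forest of our partition, so these vertices have to
enter the solution in one swap. We build such a swap gradually.

Fix the current solution $S$, with tree $T$ and prices $c$, and an edge $a=xy$,
the {\em anchor}. An {\em $a$-frame} is a frame whose forest contains $a$.
For an edge $g\neq a$ of an $a$-frame $\Gamma$, let $d_a(g)=|P(g)\setminus\{a\}|$,
which is at least $1$. Define
\[
\Psi(\Gamma)=\sum_{g\neq a}\frac{w(g)}{d(g)\,d_a(g)} .
\]

An {\em $a$-spruce} is an $a$-frame of the following form.
Choose a vertex $u\notin\{x,y\}$ and write $\{x,y\}=\{z,z'\}$.
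Put $a$ and $uz$ in the forest, and make $uz'$ a chord.
Then join any number of further vertices $v$ to both $u$ and $z$.
One of the two edges at $v$, say $e_v$, goes in the forest,
and the other, $f_v$, is a chord.
The resulting graph is a $2$-tree, and
\begin{equation}
\label{e_spruce}
\Psi(\Gamma)=w(uz)+\frac{w(uz')}{2}+\sum_v\Big(w(e_v)+\frac{w(f_v)}{4}\Big).
\end{equation}
An $a$-frame is {\em basic} if it is an $a$-spruce,
or if its forest has at most $t$ edges besides $a$.

A {\em state} of the search is a pair $(R,\Gamma)$, where $R\subseteq T$,
$\Gamma=(X,F)$ is an $a$-frame, and $R\sqcup X$ is a spanning tree.
It represents the swap $(\Gamma,T\setminus R)$.
Initially $\Gamma=(\{a\},\emptyset)$, and $R$ is $T$ without one edge
of its path from $x$ to $y$.
The potential of a state is $\Theta=c(R)+\Psi(\Gamma)$.
Let $B=(R\sqcup X)\setminus\{a\}$, and define new prices on $B$ by
\[
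c'(e)=c(e)\quad(e\in R),\qquad\qquad
c'(e)=\sum_{g\,:\,e\in P(g)}\frac{w(g)}{d(g)\,d_a(g)}\quad(e\in X\setminus\{a\}),
\]
where the sum is over the edges of $\Gamma$.
Each edge $g\neq a$ of $\Gamma$ contributes to exactly $d_a(g)$ of these sums. Thus
\begin{equation}
\label{e_inner}
c'(B)=c(R)+\Phi(\Gamma)-w(a).
\end{equation}

A {\em step} first deletes a set $Z\subseteq B$, leaving $R\setminus Z$ and
$\Gamma-(Z\cap X)$. As in \eqref{e_delete}, this lowers $\Theta$ by at most $c'(Z)$.
The step then does one of two things.
\begin{enumerate}
\item It adds to $R$ an edge $e\in T$ for which
$\{a\}\sqcup(B\setminus Z)\sqcup\{e\}$ is a spanning tree.
The {\em margin} of this step is $c(e)-c'(Z)$.
\item It unites the remaining frame with a basic $a$-frame
$\Gamma'=(\{a\}\sqcup X',F')$ for which
$\{a\}\sqcup(B\setminus Z)\sqcup X'$ is a spanning tree.
The margin of this step is $\Psi(\Gamma')-c'(Z)$.
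\end{enumerate}
By Lemma~\ref{l_glue}, the result is a state and $\Theta$ grows by at least the margin.
The search takes steps of margin greater than $\eta$ while there are any,
and then returns the swap represented by its state.
Since $0\leq\Theta\leq c(T)+w(\Gamma)\leq 4W$, it takes $O(n^2/\eps)$ steps.

The steps that do not use an $a$-spruce can be listed in time $n^{O(t)}$.
For the others, fix $u$ and $z$ and form a multigraph on $V$.
It has the edges of $B$ with weights $c'$, the edge $a$, and a new copy of $uz$.
For every $v\notin\{x,y,u\}$ it also has a new edge $vu$ of weight $w(vu)+w(vz)/4$
and a new edge $vz$ of weight $w(vz)+w(vu)/4$.
A spanning tree containing $a$ and the new copy of $uz$ contains at most one
of the two new edges at each $v$.
Such trees therefore correspond exactly to the steps that use an $a$-spruce
with these $u$ and $z$.
By \eqref{e_spruce}, the weight of their other edges differs from the margin by a constant.
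So the best step of this type is found by $O(n)$ maximum spanning tree computations.

\begin{lemma}
\label{l_anchor}
Let $\Gamma_i=(\{a\}\sqcup X_i,F_i)$, for $i=1,\ldots,q$ with $q\geq0$,
be basic $a$-frames with all $X_i$ nonempty. Assume that
$X^*=\{a\}\sqcup X_1\sqcup\cdots\sqcup X_q$ is a forest.
Then $X^*$ has score $w(a)+\sum_i\Psi(\Gamma_i)$.
\end{lemma}

\begin{proof}
Consider the search with anchor $a$ in the last round of the heuristic,
and let $(R,\Gamma)$ be its final state.
Let $Y\subseteq T$ be such that $(T\setminus Y)\sqcup X^*$ is a spanning tree.
In the graphic matroid with $a$ contracted, both $B$ and
\[
A=(T\setminus Y)\sqcup X_1\sqcup\cdots\sqcup X_q
\]
are bases. Partition $A$ into the sets $X_i$ and the single edges of $T\setminus Y$.
There are at most $n-2$ parts.
Lemma~\ref{l_exchange} gives a matching partition of $B$ into sets $Z_i$ and $Z_e$,
and each pair of matching parts defines a step.
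No step has margin greater than $\eta$, so
\[
\Psi(\Gamma_i)\leq c'(Z_i)+\eta\quad(1\leq i\leq q),\qquad\qquad
c(e)\leq c'(Z_e)+\eta\quad(e\in T\setminus Y).
\]
Adding these and using \eqref{e_inner},
\[
\sum_i\Psi(\Gamma_i)+c(T\setminus Y)\ \leq\ c(R)+\Phi(\Gamma)-w(a)+(n-2)\eta .
\]
Subtract $c(T)$ from both sides to obtain
\[
w(a)+\sum_i\Psi(\Gamma_i)-c(Y)\ \leq\
\big(\Phi(\Gamma)-c(T\setminus R)\big)+(n-2)\eta .
\]
The first term on the right is the profit of the returned swap.
It is at most $\eta$, because the heuristic stopped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}(a)]
Take $t=1$. The running time is then polynomial in the input size and $1/\eps$.

We give each owner $v\neq\rho$ a label $\ell(v)\in\{0,1,2\}$.
A child of $\rho$ gets the labels $0,1,2$ with probabilities $4/7,2/7,1/7$,
independently of the coins. For any other $v$, let
\[
\ell(v)=
\begin{cases}
\ell(p(v))+1 & \mbox{if $b(v)=e(p(v))$ and $\ell(p(v))\leq 1$,}\\
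0 & \mbox{otherwise.}
\end{cases}
\]
The label of a vertex is independent of its own coin.
So when $p(v)\neq\rho$, the event $b(v)=e(p(v))$ has probability $1/2$
and is independent of $\ell(p(v))$.
By induction, every label has the distribution $(4/7,2/7,1/7)$.

Call $\rho$ and the vertices of label $0$ {\em upper}.
Call the vertices of label $1$, and the children of $\rho$ of label $2$, {\em middle}.
The remaining vertices of label $2$ are {\em lower}.
The parent of a middle vertex is upper, and the parent of a lower vertex is middle.
In both cases the base of the child is the $T^*$-edge owned by the parent.

Let $u$ be a middle vertex and $a=b(u)$.
The edge $a$, the two edges owned by $u$, and the edges owned by the lower children of $u$
form an $a$-spruce whose forest lies in $T^*$.
For each upper vertex $h$, take $a=e(h)$ together with the forests of the
$a$-spruces of its middle children.
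These forests partition $T^*$, and Lemma~\ref{l_anchor} gives their scores.

In the sum of the scores, every edge of $T^*$ has coefficient $1$.
This covers the root edge.
By \eqref{e_spruce}, $f(v)$ has coefficient $1/2$ if $\ell(v)=1$,
and at least $1/4$ if $\ell(v)=2$.
So an edge owned by $v\neq\rho$ has expected coefficient at least
\[
\frac12+\frac12\left(\frac27\cdot\frac12+\frac17\cdot\frac14\right)=\frac{33}{56}.
\]
Lemma~\ref{l_scores} completes the proof.
\end{proof}

With unit weights we can do better, by taking the anchors from a set of vertices
so small that the edges they own can be ignored.

\begin{proof}[Proof of Theorem~\ref{t_main}(b)]
Components of the input can be treated separately.
So we assume that it is connected, and then $\opt\geq n-1\geq n/2$.
All weights are $0$ or $1$. Take $t=\lceil 8/\eps\rceil$.

Process the owners from the leaves toward $\rho$.
Mark a vertex if it and the descendants it can reach through unmarked vertices
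number more than $t$, not counting marked descendants. Finally mark $\rho$.
The counted sets of different marked vertices are disjoint,
so at most $n/t$ vertices other than $\rho$ are marked.
The edges they own have total weight at most $2n/t\leq(\eps/2)\,\opt$.

Deleting the marked vertices splits the tree of owners into {\em pieces}
with at most $t$ vertices each.
For a piece $C$, let $X_C=\{e(v):v\in C\}$, and let $a_C$ be the base of its top vertex.
The edge $a_C$ is owned by a marked vertex $h$.
We declare $C$ {\em anchored} as follows, using fresh randomness.
If $h=\rho$, we do so with probability $6/13$.
If $h\neq\rho$, we do so with probability $12/13$ when $a_C=e(h)$, and never otherwise.
Thus $C$ is anchored with probability $6/13$, independently of the coins of its vertices,
and in that case $a_C=e(h)$.

If $C$ is not anchored, $X_C$ is a part of our partition.
It has score $\Phi(\Gamma_C)$, with $\Gamma_C$ as in the proof of part (c).
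If $C$ is anchored, then
\[
\big(\{a_C\}\sqcup X_C,\ \{f(v):v\in C\}\big)
\]
is a basic $a_C$-frame, by \eqref{e_path}.
For each marked vertex $h$, we form one part from $e(h)$ and the sets $X_C$
of the anchored pieces with $a_C=e(h)$.
Lemma~\ref{l_anchor} gives its score. We have now partitioned $T^*$.

The root edge has coefficient $1$.
Consider an edge $g$ owned by a vertex of a piece $C$, and let $k\geq 1$ be such that
$u_k$ is the top vertex of $C$, in the notation of \eqref{e_path}.
If $C$ is not anchored, then $g$ has coefficient $1/J$ when $J\leq k$, and $0$ otherwise.
If $C$ is anchored, then $g$ has coefficient $1/J^2$ when $J\leq k$.
Otherwise its path consists of $a_C$ and $k$ edges of $X_C$,
and its coefficient is $1/(k(k+1))$.
By \eqref{e_geom}, the expected coefficient is $(7\alpha_k+6\beta_k)/13$, where
\[
\alpha_k=\sum_{j=1}^k\frac{2^{-j}}{j},\qquad\qquad
\beta_k=\sum_{j=1}^k\frac{2^{-j}}{j^2}+\frac{2^{-k}}{k(k+1)} .
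\]
We have
\begin{align*}
7\alpha_1+6\beta_1&=7\cdot\tfrac12+6\cdot\tfrac34=8,\\
7\alpha_2+6\beta_2&=7\cdot\tfrac58+6\cdot\tfrac{29}{48}=8,\\
7\alpha_k+6\beta_k&\geq7\cdot\tfrac23+6\cdot\tfrac{9}{16}=\tfrac{193}{24}>8
\qquad(k\geq3).
\end{align*}
So the expected coefficient is at least $8/13$, and Lemma~\ref{l_scores} gives
\[
w(S)\ \geq\ \frac{8}{13}\Big(1-\frac{\eps}{2}\Big)\opt-\frac{\eps}{2}\,\opt
\ \geq\ \Big(\frac{8}{13}-\eps\Big)\opt. \qedhere
\]
\end{proof}

{\bf Tightness.}
We do not know whether any of the three ratios is tight for the heuristic.
However, some use of large swaps is necessary in parts (a) and (b).
If only small swaps are allowed, every block of the solution lies in a single tree of
one small frame, together with its chords, and so has at most $t+1$ vertices.
Run the heuristic on $K_{2,m}$ with unit weights.
Any two of the $m$ vertices of degree two that keep both their edges lie on a
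common $4$-cycle through the other two vertices.
All such vertices are therefore in one block,
and the output has weight at most $m+t$, while $\opt=2m$.

\paragraph{Method Limitations}
The random tree $T^*$ satisfies $\mathbb{E}[1/|P^*(g)|]\geq\ln 2$ for every edge
of every $2$-tree. We fall short of $\ln 2$ for MWSP on general graphs
because we can only approximate the most profitable large swap.
The anchored search loses a factor $d_a(g)$ on each chord,
and it explores only two levels below the anchor in part (a).
Whether $\ln 2-\eps$ can be reached without a degree bound remains open.
Our results do not improve the ratio $7/10$ of \cite{CKK24} for unweighted
outerplanar subgraphs.
Nor do they improve the ratio for general $k$-polymatroids,
where an element has no value unless it is kept whole.

\end{document}
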